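# DIMENSION REDUCTION UNDER AN UNKNOWN SLICING SCHEME: THE OPTIMAL SAMPLE SIZE FOR NORMAL PREDICTORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to constant factors, how many observations sufficient dimension reduction needs when the informative slices of the response are unknown. The $p$ predictors are normal, with unknown mean and covariance. Along each direction of the central subspace, at most $K$ unknown intervals of the response carry a signal of at least $\lambda$ in location or scale. No smoothness or slice balance is assumed. For a single index, with $\lambda$ and $\varepsilon$ below absolute constants, the optimal sample size for squared error $\varepsilon$ has order
$$\frac{p}{\varepsilon\lambda}+\frac K\lambda\log\Big\{1+\Big(\frac{p}{\varepsilon K\lambda}\Big)^{1/5}\Big\}.$$
The same holds for an unknown but bounded structural dimension if $p\ge\log(K/\lambda)$. If $p\ge\log n$, one estimator attains this order without knowing $K$ or $\lambda$. The proof rests on a two-way reduction to one-dimensional independence testing at exponentially small levels. The estimator takes time exponential in $p$.

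**Key words and phrases:** Adaptive slicing, central subspace, independence test, minimax rate, SAVE, SIR.

## 1. Introduction

The central subspace $\mathcal S_{Y|\boldsymbol X}$ is the smallest subspace onto which a predictor $\boldsymbol X\in\mathbb R^p$ can be projected without losing information about a response $Y\in\mathbb R$. Sliced inverse regression (SIR; Li (1991)) and sliced average variance estimation (SAVE; Cook and Weisberg (1991)) estimate it from the moments of $\boldsymbol X$ within slices of $Y$. Both depend on where the slices are cut.

Cumulative slicing (Zhu, Zhu and Feng (2010)) and fusion (Cook and Zhang (2014)) deal with this dependence by pooling many schemes. Wang (2022) instead selected a scheme by penalized trace maximization, adapting the dynamic slicing test of Jiang, Ye and Liu (2015). He proved selection consistency for fixed $p$ and a response with fixed finite support. He observed that his notion of an optimal scheme is not well defined for a forward regression, and he left open growing $p$ and an unknown structural dimension.

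Minimax theory gives the rate $p/(n\lambda)$ for a bounded structural dimension, where $\lambda$ is the smallest nonzero SIR eigenvalue (Lin et al. (2021); Huang, Tian and Lin (2023)). These results impose sliced stability conditions, which ensure that slices of roughly equal probability capture the signal. A good scheme is therefore available in advance. To our knowledge, the cost of having to find one has not been determined.

We determine this cost for normal predictors, assuming only that good slices exist. For a single index, let $t=p/\varepsilon$. The usual sample size $t/\lambda$ suffices exactly when $K\lesssim t/\log(1/\lambda)$. Beyond that point the optimal sample size grows almost linearly in $K$, and beyond $K=t/\lambda$ it grows as $K^{4/5}$. The result covers forward regressions, continuous responses, and signals in location and scale together.

The closest work on the technical side concerns testing. Diakonikolas, Kane and Nikishkin (2015) discovered the exponent $4/5$ for comparing two distributions over unknown intervals, at constant level and in an $L_1$ distance. Our lower bound borrows their three-piece perturbation and their use of Ramsey's theorem. Our test for very large $K$ is a relative of their adjacent-pair statistic and of the two-point slices of Hsing and Carroll (1992). Diakonikolas et al. (2021) treated small levels for unstructured discrete distributions.

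Section 2 describes the model. Section 3 connects estimation with testing. Section 4.1 constructs the tests, and Section 4.2 gives the main results. Section 5 is a discussion. The proofs are in the Supplementary Material that follows it.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbf P_{\mathcal V}$ for the projection onto $\mathcal V$, and $\Phi$ for the standard normal distribution function. The symbols $\xi$ and $\boldsymbol\xi$ denote independent standard normal noise. The constants $c,C>0$ may change from line to line. They are absolute, except that in upper bounds for estimators they may depend on the bound $d$ on the structural dimension.

## 2. Links and Slices

Let $\boldsymbol X\sim N(\boldsymbol\mu,\boldsymbol\Sigma)$, with $p\ge2$ and $\boldsymbol\Sigma$ positive definite, and put $\boldsymbol Z=\boldsymbol\Sigma^{-1/2}(\boldsymbol X-\boldsymbol\mu)$. The data are independent copies of $(\boldsymbol X,Y)$. Procedures may be randomized.

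A *link* is the law $Q$ of a dependent pair $(W,Y)$ with $W\sim N(0,1)$. Classes of links are taken to be closed under changing the sign of $W$. Write $T_\rho Q$ for the law of $(\rho W+\sqrt{1-\rho^2}\,\xi,\,Y)$.

For a class $\mathcal Q$, let $\mathcal M_{p,d}(\mathcal Q)$ consist of the regressions in which $1\le\dim\mathcal S_{Y|\boldsymbol Z}\le d$ and the law of $(\boldsymbol a^\top\boldsymbol Z,Y)$ lies in $\mathcal Q$ for every unit vector $\boldsymbol a\in\mathcal S_{Y|\boldsymbol Z}$. The loss of an estimate $\hat{\mathcal S}$ of $\mathcal S_{Y|\boldsymbol X}$ is
$$L=\|\mathbf P_{\boldsymbol\Sigma^{1/2}\hat{\mathcal S}}-\mathbf P_{\mathcal S_{Y|\boldsymbol Z}}\|^2 .$$
Note that $L<1$ forces the estimated dimension to be correct. Let $N_{\rm est}(\mathcal Q;p,d,\varepsilon)$ be the smallest sample size at which some estimator has $P(L\le\varepsilon)\ge0.9$ throughout $\mathcal M_{p,d}(\mathcal Q)$.

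For an interval $B$, let $\pi_B=P(Y\in B)$, and let $\mu_B$ and $\sigma_B$ be the mean and standard deviation of $W$ given $Y\in B$. Define $\mathcal Q(K,\lambda)$ as the class of links for which some collection of at most $K$ disjoint intervals satisfies
$$\sum_B\pi_B\{\mu_B^2+(\sigma_B-1)^2\}\ge\lambda. \tag{2.1}$$

The location part of (2.1) is the SIR kernel. Hence a regression of structural dimension at most $d$ is covered whenever some scheme with $K$ slices has SIR eigenvalues at least $\lambda$ on $\mathcal S_{Y|\boldsymbol Z}$. When the $\sigma_B$ are bounded, the scale part is comparable to the one-dimensional SAVE kernel $\sum_B\pi_B(1-\sigma_B^2)^2$.

With several indices, the intervals may vary with the direction. Each direction must nevertheless be informative by itself, which the rank condition for SAVE does not require.

## 3. The Testing Principle

A test is a function $\varphi:\mathbb R^n\times\mathbb R^n\to[0,1]$. It has *exponent* $t$ if $\mathrm E\,\varphi(\boldsymbol\xi,\boldsymbol y)\le e^{-t}$ for every $\boldsymbol y$. It *detects* $\mathcal Q$ if its power is at least $1/2$ on $n$ independent pairs from any link in $\mathcal Q$. Let $N_{\rm test}(\mathcal Q;t)$ be the smallest $n$ at which both are possible.

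**Theorem 1.** *Let $\mathcal Q$ be any class of links.*

*(i) Suppose that a test on $n$ observations has exponent $t\in[1,n]$ and detects $T_{1/2}\mathcal Q$. Put $p_*=p+(d-1)\log(en/t)$. Then Algorithm 1 uses $Cn$ observations and has $P(L\le Cp_*/t)\ge0.9$ throughout $\mathcal M_{p,d}(\mathcal Q)$.*

*(ii) For $0<\varepsilon\le1/20$,*
$$N_{\rm test}\{\mathcal Q;\,p/(2000\varepsilon)\}\le N_{\rm est}(T_{1/2}\mathcal Q;p,1,\varepsilon).$$

Thus, up to a fixed amount of noise in the link, estimating one index in $\mathbb R^p$ with error $\varepsilon$ is as hard as testing a single predictor with an exponent of order $p/\varepsilon$.

**Algorithm 1.** Dimension reduction from a test $\varphi$.

1. Define $h(\boldsymbol w,\boldsymbol y)=\Phi^{-1}\big[\mathrm E\max\{\varphi((\boldsymbol w+\boldsymbol\xi)/\sqrt2,\boldsymbol y),\,e^{-t}\}\big]$.
2. Compute the sample mean $\hat{\boldsymbol\mu}$ and covariance $\hat{\boldsymbol\Sigma}$ from $n$ observations. Use them to standardize $m=m(d)$ further blocks of $2n$ observations.
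3. Draw a pool $\mathcal A$ of $\lceil e^{Cp_*}\rceil$ independent uniform unit vectors in $\mathbb R^p$.
4. In each block, let $\mathbf X$ and $\mathbf X'$ be the $n\times p$ predictor matrices of the two halves, and let $\boldsymbol y$ be the responses of the first half. Put $\mathbf X_u=\mathbf X\cos u+\mathbf X'\sin u$, with derivative $\dot{\mathbf X}_u$. Form the candidates
$$\boldsymbol G(\boldsymbol\alpha,\omega)=-\int_\omega^{\pi/2}\dot{\mathbf X}_u^\top\nabla_{\boldsymbol w} h(\mathbf X_u\boldsymbol\alpha,\boldsymbol y)\,du,\qquad\boldsymbol\alpha\in\mathcal A,\ \ 0\le\omega\le\pi/2 .$$
5. Find a subspace $\hat{\mathcal V}$ of smallest dimension that is within distance $\varrho=C\sqrt{p_*}$ of every candidate. Return $\hat{\boldsymbol\Sigma}^{-1/2}\hat{\mathcal V}$.

Every candidate lies within $O(\sqrt{p_*})$ of the central subspace, however much the test overfits. The power of the test forces some candidates to have length at least of order $\sqrt t$.

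The rotation in step 4 comes from the Maurey–Pisier proof of Gaussian concentration (Pisier (1986)). Generating many vectors near a target subspace is also the strategy of Blanchard et al. (2006). Part (ii) uses Gaussian cloning, as in Brennan, Bresler and Huleihel (2018).

## 4. Dimension Reduction with Unknown Slices

### 4.1. Tests based on slicing

For a set $A$ of $N$ observations, define
$$H(A)=\frac1N\Big(\sum_{A}w_i\Big)^2+\Big\{\Big(\sum_Aw_i^2\Big)^{1/2}-\sqrt N\Big\}^2,\qquad H(\emptyset)=0 .$$
Sort the sample by the response, breaking ties at random, and call a set of consecutive observations a *run*. The *scan test* maximizes $\sum_DH(D)$ over at most $K$ disjoint runs $D$. Its location part is a one-dimensional version of Wang's trace criterion.

When $K$ is large, we cut at random instead. A *score* is a possibly randomized statistic $\Psi(A)$ that has mean zero and variance $v(N)$ when $A$ consists of $N$ independent standard normal values. Take three independent subsamples, with Poisson sizes of means $n$, $n$ and $\nu\le n$. The responses of the third divide the line into cells $I$. Let $A_I$ and $A_I'$ be the parts of the first two that fall in $I$, and put
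$$T_I=\Psi(A_I)\Psi(A_I'),\qquad S_I=T_I^2+v(|A_I|)\,v(|A_I'|).$$
For a constant $\gamma>0$, the *product test* rejects when
$$\gamma\sum_IT_I-\gamma^2\sum_IS_I\ge t. \tag{4.1}$$
Given the cells, the mean of $T_I$ is a square. Uninformative cells therefore cannot cancel informative ones.

### 4.2. Theoretical properties

Define
$$R(t)=\frac t\lambda+\frac K\lambda\log\Big\{1+\Big(\frac t{K\lambda}\Big)^{1/5}\Big\}.$$
Below, $\lambda_0>0$ is a sufficiently small absolute constant.

**Theorem 2.** *For all $K\ge1$, $0<\lambda\le64\lambda_0$ and $t\ge4$,*
$$cR(t)\le N_{\rm test}\{\mathcal Q(K,\lambda);t\}\le CR(t).$$

Combining this with Theorem 1 gives the main result.

**Theorem 3.** *Let $p\ge2$, $K\ge1$, $0<\lambda\le\lambda_0$ and $0<\varepsilon\le1/4000$. Put $p_d=p+(d-1)\log(K/\lambda)$. Then*
$$cR(p/\varepsilon)\le N_{\rm est}\{\mathcal Q(K,\lambda);p,d,\varepsilon\}\le CR(p_d/\varepsilon).$$
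*The bounds match, up to a factor depending only on $d$, if $d=1$ or $p\ge\log(K/\lambda)$. The lower bound holds already for a single index with known $\boldsymbol\mu$ and $\boldsymbol\Sigma$.*

With $t=p/\varepsilon$, there are three regimes.

| Number of slices | Order of $R(t)$ |
|---|---|
| $K\le t/\log(1/\lambda)$ | $t/\lambda$ |
| $t/\log(1/\lambda)\le K\le t/\lambda$ | $(K/\lambda)\log\{et/(K\lambda)\}$ |
| $K\ge t/\lambda$ | $t^{1/5}K^{4/5}\lambda^{-6/5}$ |

For $K\gg t\lambda^{-6}$, a single index can thus be estimated from fewer observations than there are slices.

In our least favorable links, the response has finite support and all the slices used in (2.1) share one conditional law. An analyst who knew those slices could merge them and apply Theorem 3 with $K=1$. For these links, the whole dependence on $K$ is the cost of not knowing the scheme.

**Theorem 4.** *Suppose $p\ge\log n$. There is an estimator on $n$ observations, depending on $d$ but not on $(K,\lambda,\varepsilon)$, with the following property. Whenever $\lambda\le\lambda_0$, $\varepsilon\le1$ and $n\ge CR(p/\varepsilon)$, it has $P(L\le\varepsilon)\ge0.9$ throughout $\mathcal M_{p,d}\{\mathcal Q(K,\lambda)\}$.*

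*In particular, if $n\lambda\ge CK\log(1/\lambda)$, then $L\le Cp/(n\lambda)$ with probability at least $0.9$.*

The last statement is an oracle inequality. In a given regression, it may be applied to the scheme with the largest signal among those satisfying $n\lambda\ge CK\log(1/\lambda)$. No true scheme needs to exist.

## 5. Discussion

Wang (2022) brought a testing device into dimension reduction. Theorem 1 shows that, for normal predictors, the connection runs both ways. It also identifies the relevant level as $\exp(-cp/\varepsilon)$, so the best way to slice depends on the dimension and on the desired accuracy.

The results have three limitations.

- The reduction uses normality in an essential way.
- For several indices, the constants depend on $d$, and a logarithmic gap remains when $p<\log(K/\lambda)$.
- Algorithm 1 searches exponentially many directions. It establishes the statistical limit, and we do not claim that this limit is attainable in polynomial time.

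## Supplementary Material

### S1. Proof of Theorem 1

**Part (i).** Since $L\le1$, we may assume $t\ge C_0p_*$, with $C_0$ as large as needed. In particular, $n\ge C_0p$.

*Step 1: the function $h$.* The function $F=\Phi(h)$ takes values in $(0,1)$ and is smooth in $\boldsymbol w$. It is the mean of a $[0,1]$-valued function under $N(\boldsymbol w,\mathbf I)$. The Neyman–Pearson lemma gives
$$F(\boldsymbol w',\boldsymbol y)\le\Phi\{h(\boldsymbol w,\boldsymbol y)+\|\boldsymbol w-\boldsymbol w'\|\}.$$
Hence $\|\nabla h\|\le1$.

*Step 2: standardization.* Write $\hat{\boldsymbol\Sigma}^{-1/2}\boldsymbol\Sigma^{1/2}=\boldsymbol\Lambda\mathbf O$, with $\boldsymbol\Lambda$ positive definite and $\mathbf O$ orthogonal. By standard Gaussian matrix bounds, with probability at least $0.99$,
$$\|\boldsymbol\Lambda-\mathbf I\|+\|\hat{\boldsymbol\Sigma}^{-1/2}(\hat{\boldsymbol\mu}-\boldsymbol\mu)\|\le C\sqrt{p/n}.$$
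Condition on such a preliminary sample. Rename $\mathbf O\boldsymbol Z$ as $\boldsymbol Z$, let $\mathcal S$ be its central subspace, and put $\mathbf P=\mathbf P_{\mathcal S}$. In these coordinates the estimate is $\boldsymbol\Lambda\hat{\mathcal V}$.

Define $\mathbf Z,\mathbf Z',\mathbf Z_u$ as in Algorithm 1, but from the exactly standardized predictors. With probability at least $0.99$, all the matrices $\mathbf Z,\mathbf Z'$ have norm at most $3\sqrt n$. On that event,
$$\|\mathbf X_u-\mathbf Z_u\|+\|\dot{\mathbf X}_u-\dot{\mathbf Z}_u\|\le C\sqrt p,\qquad\|\boldsymbol G\|\le C\sqrt n. \tag{S.1}$$

*Step 3: all candidates are near $\mathcal S$.* For fixed $u$, the matrix $\dot{\mathbf Z}_u(\mathbf I-\mathbf P)$ is independent of $(\mathbf Z_u,\boldsymbol y)$, while $\mathbf X_u$ is a function of $\mathbf Z_u$. Therefore
$$\boldsymbol\zeta_u=(\mathbf I-\mathbf P)\dot{\mathbf Z}_u^\top\nabla h(\mathbf X_u\boldsymbol\alpha,\boldsymbol y)$$
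is conditionally centered normal with covariance at most $\mathbf I$. Thus $\mathrm E\exp(\|\boldsymbol\zeta_u\|^2/4)\le2^{p/2}$. By Jensen's inequality, the same bound holds with $\|\boldsymbol\zeta_u\|$ replaced by its average over $[0,\pi/2]$.

A union bound over the pool and the blocks shows that, with probability at least $0.99$ given the pool, all these averages are at most $C\sqrt{p_*}$. Together with (S.1), this gives
$$\|(\mathbf I-\mathbf P)\boldsymbol G\|\le\varrho\quad\text{for every candidate }\boldsymbol G. \tag{S.2}$$

*Step 4: a fixed direction.* Let $\tau=c\sqrt{t/n}$. For a uniform unit vector $\boldsymbol\alpha$, the length of $\mathbf P\boldsymbol\alpha$ is independent of its direction. The length is at least $1/\sqrt2$ with probability at least $5^{-p}$. The direction is within $\tau$ of a given unit vector of $\mathcal S$ with probability at least $c\tau^{d-1}$.

The unit sphere of $\mathcal S$ has a $\tau$-net of size at most $C\tau^{1-d}$. Hence, with probability at least $0.99$, the pool contains for every unit $\boldsymbol v\in\mathcal S$ a vector $\boldsymbol\alpha$ such that
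$$\|\mathbf P\boldsymbol\alpha\|\ge1/\sqrt2,\qquad\|\boldsymbol a-\boldsymbol v\|\le2\tau,\quad\text{where }\boldsymbol a=\mathbf P\boldsymbol\alpha/\|\mathbf P\boldsymbol\alpha\|.$$
Condition on such a pool.

Fix $\boldsymbol v$, its vector $\boldsymbol\alpha$, and one block. Choose $\omega$ with $\|\mathbf P\boldsymbol\alpha\|\cos\omega=1/\sqrt2$. Then $(\mathbf Z_\omega\boldsymbol\alpha,\boldsymbol y)$ is a sample from $T_{1/\sqrt2}Q$ for some $Q\in\mathcal Q$. Since $\varphi$ detects $T_{1/2}Q$, we have $\mathrm EF(\mathbf Z_\omega\boldsymbol\alpha,\boldsymbol y)\ge1/2$. So $F(\mathbf Z_\omega\boldsymbol\alpha,\boldsymbol y)\ge1/4$ with probability at least $1/3$.

On the other hand, $\mathrm EF(\mathbf Z'\boldsymbol\alpha,\boldsymbol y)\le2e^{-t}$, so $F(\mathbf Z'\boldsymbol\alpha,\boldsymbol y)\le200e^{-t}$ with probability at least $0.99$. For large $t$, the two values of $h$ then differ by at least $\sqrt t$. By the chain rule and (S.1),
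$$\boldsymbol\alpha^\top\boldsymbol G(\boldsymbol\alpha,\omega)=h(\mathbf X_\omega\boldsymbol\alpha,\boldsymbol y)-h(\mathbf X'\boldsymbol\alpha,\boldsymbol y)\ge\sqrt t-C\sqrt p .$$
Using (S.1) and (S.2) again, with probability at least $0.3$,
$$\boldsymbol v^\top\boldsymbol G(\boldsymbol\alpha,\omega)\ge\sqrt t-C\sqrt p-\varrho-C\tau\sqrt n\ge\sqrt t/2 .$$

*Step 5: all directions.* In each block, choose from the vectors $\mathbf P\boldsymbol G$ a basis of their span with maximal volume. Pad it with zeros to obtain $(\boldsymbol g_1,\ldots,\boldsymbol g_d)$. By Cramer's rule, every $\mathbf P\boldsymbol G$ in the block is a combination of these vectors with coefficients in $[-1,1]$.

Put $\Gamma=\sqrt t/(2d)$. By Step 4, each event $\{\max_i|\boldsymbol v^\top\boldsymbol g_i|\ge\Gamma\}$ has probability at least $0.3$. These events are unions of $2d$ half-spaces in dimension at most $d^2$, so their Vapnik–Chervonenkis dimension is bounded in terms of $d$. The blocks are independent and identically distributed. By the Vapnik–Chervonenkis theorem, for $m(d)$ large enough, with probability at least $0.99$ every one of these events occurs in some block.

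Let $\mathcal C$ be the symmetric convex hull of all candidates. We have shown that $\mathbf P\mathcal C$ contains the ball of radius $\Gamma$ in $\mathcal S$. Every point of $\mathcal C$ is within $\varrho$ of both $\mathcal S$ and $\hat{\mathcal V}$. Thus every unit vector of $\mathcal S$ is within $2\varrho/\Gamma<1$ of $\hat{\mathcal V}$.

By (S.2), $\dim\hat{\mathcal V}\le\dim\mathcal S$. The dimensions are therefore equal, and $\|\mathbf P_{\hat{\mathcal V}}-\mathbf P\|\le2\varrho/\Gamma$. Multiplication by $\boldsymbol\Lambda$ adds at most $C\sqrt{p/n}\le C\sqrt{p/t}$. The failure probabilities total less than $0.1$.

**Part (ii).** Let $\kappa=2\sqrt\varepsilon$, $\rho=(1/4-\kappa^2)^{1/2}$ and $m=\lfloor3/(16\varepsilon)\rfloor\ge1/(8\varepsilon)$. The vector $\boldsymbol b=(\rho,\kappa,\ldots,\kappa)^\top\in\mathbb R^{m+1}$ has norm at most one. Given data $(\boldsymbol w,\boldsymbol y)$, form
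$$(\boldsymbol u,\boldsymbol v_1,\ldots,\boldsymbol v_m)=\boldsymbol w\boldsymbol b^\top+\boldsymbol\Xi(\mathbf I-\boldsymbol b\boldsymbol b^\top)^{1/2},$$
$$\mathbf X_j=\boldsymbol u\boldsymbol e_1^\top+\boldsymbol v_j\boldsymbol\eta_j^\top+\boldsymbol\Xi_j(\mathbf I-\boldsymbol e_1\boldsymbol e_1^\top-\boldsymbol\eta_j\boldsymbol\eta_j^\top).$$
Here $\boldsymbol\Xi$ and the $\boldsymbol\Xi_j$ are independent standard normal matrices. The $\boldsymbol\eta_j$ are independent uniform unit vectors orthogonal to the first coordinate vector $\boldsymbol e_1$.

Apply the estimator to each $(\mathbf X_j,\boldsymbol y)$. If it returns a line, let $\hat{\boldsymbol\beta}_j$ be a unit vector on that line with nonnegative first coordinate. Call trial $j$ a success if it returns a line and
$$\boldsymbol\eta_j^\top\hat{\boldsymbol\beta}_j>\|(\mathbf I-\boldsymbol e_1\boldsymbol e_1^\top)\hat{\boldsymbol\beta}_j\|/2 .$$
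Reject if at least $0.8m$ trials succeed.

Suppose the data come from $Q\in\mathcal Q$. Given $\boldsymbol\eta_j$, the pair $(\mathbf X_j,\boldsymbol y)$ is a sample with standard normal predictors, link $T_{1/2}Q$, and index $\boldsymbol\beta_j=2\rho\boldsymbol e_1+4\sqrt\varepsilon\,\boldsymbol\eta_j$.

If the loss is at most $\varepsilon$, one unit vector on the estimated line is within $\sqrt{2\varepsilon}$ of $\boldsymbol\beta_j$. That vector is $\hat{\boldsymbol\beta}_j$, because $2\rho>\sqrt{2\varepsilon}$. Its component orthogonal to $\boldsymbol e_1$ makes an angle of at most $\arcsin(\sqrt2/4)$ with $\boldsymbol\eta_j$, so the trial succeeds. Each trial thus fails with probability at most $0.1$, and Markov's inequality gives power at least $1/2$.

Now let $\boldsymbol w$ be standard normal and $\boldsymbol y$ fixed. Then $(\mathbf X_1,\ldots,\mathbf X_m)$ is independent of $(\boldsymbol\eta_1,\ldots,\boldsymbol\eta_m)$. Given the estimates, the trials are independent. By the spherical cap bound, each succeeds with probability at most $q=\min\{1/2,e^{-(p-1)/8}\}$. Chernoff's inequality bounds the level by
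$$\exp[-m\{0.8\log(1/q)-0.501\}]\le q^{0.07m}\le e^{-p/(2000\varepsilon)}.\qquad\square$$

### S2. The upper bound in Theorem 2

The tests use the responses only through their ranks. We therefore replace $Y$ by its randomized probability transform $U$, which is uniform on $[0,1]$. Intervals of $Y$ become intervals of $U$, and $|B|$ denotes length.

Put $r_B^2=\mathrm E(W^2\mid U\in B)$ and $s_B=\mu_B^2+(r_B-1)^2$. Since $|r_B-\sigma_B|\le|\mu_B|$, we have $\mu_B^2+(\sigma_B-1)^2\le3s_B$. After dividing $\lambda$ by three, we may assume
$$\sum_Be_B\ge\theta,\qquad\text{where } e_B=n|B|s_B,\quad\theta=n\lambda.$$
Let $a=\theta/K$, and call $B$ *heavy* if $e_B\ge a/2$. The heavy intervals satisfy $\sum e_B\ge\theta/2$.

Under the null, $\{\sum_DH(D)\}^{1/2}$ for $j$ fixed disjoint sets is $\sqrt2$-Lipschitz, with second moment at most $3j$. Gaussian concentration gives
$$P_0\Big\{\sum_DH(D)\ge x\Big\}\le e^{-(x-6j)/8}. \tag{S.3}$$

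For a score $\Psi$ and a fixed interval $I$, let $f(I)=\mathrm E\Psi(A_I)$ and $g(I)=\mathrm E\{\Psi(A_I)^2+v(|A_I|)\}$. Summing over the random cells, define
$$M=\mathrm E\sum_If(I)^2,\qquad V=\mathrm E\sum_I(1+\nu|I|)g(I)^2 .$$

**Lemma 1.** *Let $1\le t\le10^{-3}\min(M_0^2/V_0,\,M_0/V_1)$ and $\gamma=4t/M_0$. Test (4.1) can be run on $300n$ observations with exponent $t$. Its power is at least $1/2$ whenever $M\ge M_0$ and $V\le V_0+V_1M$.*

*Proof.* Accept if the Poisson sizes total more than $300n$, which has probability at most $0.01$.

Under the null, given the responses and the allocation, the $T_I$ are independent and centered, with variances $v(|A_I|)v(|A'_I|)$. Since $e^{x-x^2}\le1+x+x^2$, the exponential of the left side of (4.1) has mean at most one. This gives the exponent.

Under the alternative, the cuts form a Poisson process of rate $\nu$. Given the cuts, the $T_I$ are independent with means $f(I)^2$, and $\mathrm ES_I\le g(I)^2$.

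We use the Poisson Poincaré inequality $\operatorname{Var}F\le\nu\int\mathrm E(D_uF)^2du$, where $D_uF$ is the change caused by adding a point at $u$ (Last and Penrose (2017)). Take $F=\sum f(I)^2$. If $u$ splits $I$ into $I_1$ and $I_2$, then
$$(D_uF)^2\le3\{g(I)^2+g(I_1)^2+g(I_2)^2\}.$$
Integrating against $\nu\,du$ and taking expectations turns $g(I)^2$ into $\mathrm E\sum\nu|I|g(I)^2$. By the Mecke formula, each of the other two terms gives at most $\mathrm E\sum g(I)^2$. Adding the conditional variance, we get $\operatorname{Var}(\sum T_I)\le7V$.

Now $V/M\le0.002M_0/t$. By the inequalities of Chebyshev and Markov, with probability at least $0.9$ we have both $\sum T_I\ge M/2$ and $\gamma\sum S_I\le M/4$. The statistic is then at least $\gamma M/4\ge t$. $\square$

Let $\psi_1=w$, $\psi_2=w^2-1$ and $\psi_3=w^4-3$, and write $\psi^*=\psi^4-\mathrm E\psi(W)^4$. For any of these six polynomials, let $M(\psi,\ell)$ be the value of $M$ for the score $\sum_A\psi(w_i)$ and the rate $\nu=n/\ell$, where $\ell\ge1$. Put
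$$m(u)=\mathrm E\{\psi(W)\mid U=u\},\qquad m(J)=\int_Jm,\qquad\mathcal E_\psi(J)=n\,m(J)^2/|J| .$$
If $m(B)\ne0$, a *core* of $B$ is a subinterval $J$ maximizing $|m(J)|^3/|J|$. A core exists because $m\in L_2$, and it satisfies
$$\mathcal E_\psi(J)\ge(|B|/|J|)^{1/3}\,\mathcal E_\psi(B). \tag{S.4}$$

**Lemma 2.** *Each of the six scores has $V\le C(n\ell+\ell^4M)$. For $\psi\in\{\psi_1,\psi_2,\psi_3\}$ and cores $J$ of disjoint intervals,*
$$M(\psi,\ell)\ge c\ell\sum_{J:\,n|J|\ge\ell}\mathcal E_\psi(J), \tag{S.5}$$
$$M(\psi,1)+M(\psi^*,1)\ge c\sum_J\min\{\mathcal E_\psi(J),\mathcal E_\psi(J)^3\}. \tag{S.6}$$

*Proof.* For the cell containing a fixed point, $\nu|I|$ is stochastically smaller than a Gamma$(2,1)$ variable. Hence $\mathrm E\sum_I(1+\nu|I|)^j\int_Iz\le C_j\int z$ for every function $z\ge0$.

Here $f(I)=nm(I)$ and $g(I)=n\int_Iz+f(I)^2$, where $z(u)=\mathrm E(\psi^2\mid U=u)+\mathrm E\psi^2$. We have
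$$\Big(\int_Iz\Big)^2\le|I|\int_Iz^2,\qquad f(I)^6\le n^6|I|^5\int_Im^6,$$
$$(1+\nu|I|)f^4\le\ell^4f^2+\ell^{-4}(1+\nu|I|)^2f^6 .$$
The integrals $\int z^2$ and $\int m^6$ are bounded by normal moments. Summing over cells gives the bound on $V$.

Two points $u,u'$ share a cell with probability $e^{-\nu|u-u'|}$. This kernel has Fourier transform $2\nu/(\nu^2+\omega^2)$. By Plancherel's theorem, for every compactly supported Lipschitz function $\chi$,
$$\frac M{n^2}=\iint m(u)m(u')e^{-\nu|u-u'|}\,du\,du'\ge2\int m\chi-\frac12\int\Big(\nu\chi^2+\frac{\chi'^2}\nu\Big).$$
Let $\chi_J$ be the trapezoid of height one supported on $J$, with ramps of length $|J|/64$. Put $k=n|J|$ and $b=|\int m\chi_J|/|J|$. Optimizing over linear combinations of the $\chi_J$ gives
$$M(\psi,\ell)\ge c\sum_J\ell\,kb^2\min(1,k/\ell)^2. \tag{S.7}$$

The function $\chi_J$ is an average of indicators of $J$ with its ends trimmed. By maximality of the core, each trimmed end $J'$ has $|m(J')|\le|m(J)|/4$. Hence $kb^2\ge\mathcal E_\psi(J)/4$, which proves (S.5).

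Inequality (S.7) also holds for $\psi^*$ with the same trapezoids and the corresponding quantities $b^*$. Jensen's inequality gives $b^*\ge(63/64)(b^4-\mathrm E\psi^4)$, so $b^2+b^{*2}\ge cb^2(1+b^4)$. Since $(1+b^4)\min(1,k^2)\ge\min\{1,(kb^2)^2\}$, (S.6) follows. $\square$

We now treat three ranges of $a$. In each, we reject if any of at most nine tests rejects. This lowers the exponent by less than three, which we account for at the end. Only exponents above one will be needed.

**Many slices.** Since $|r_B-1|\le|r_B^2-1|$, we have $e_B\le\mathcal E_{\psi_1}(B)+\mathcal E_{\psi_2}(B)$. Apply (S.4) and (S.6) to the heavy intervals. One of the scores $\psi_1,\psi_2,\psi_1^*,\psi_2^*$, with $\ell=1$, has $M\ge c\theta\min(1,a)^2$. For every $a$, Lemma 1 therefore gives the exponent
$$c\lambda\theta\min(1,a)^4. \tag{S.8}$$

**The intermediate range.** Let $a\ge1$ and $\ell=\min(e^{a/2000},\lambda^{-1/34})$. We show that the exponent $c\lambda\theta\ell$ is attainable. By (S.8), we may assume that $\ell$ exceeds a large constant. Heavy intervals then have $e_B\ge2$.

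Write $\kappa_B=\mathrm E(W^4\mid U\in B)$, so that $s_B\le2\sqrt{\kappa_B}+1$. Call a heavy interval *regular* if $n|B|\le\ell^4$ and $\kappa_B\le\ell$.

Each irregular heavy interval contributes at least $c\ell e_B$ to the right side of (S.5) or (S.6), for some $\psi$:

- If $n|B|>\ell^4$, choose $\psi\in\{\psi_1,\psi_2\}$ with $\mathcal E_\psi(B)\ge e_B/2$. Either its core has $n|J|\ge\ell$, or (S.4) gives $\mathcal E_\psi(J)\ge\ell e_B/2$.
- If $\kappa_B>\ell$, then $\mathcal E_{\psi_3}(B)=n|B|(\kappa_B-3)^2\ge e_B\kappa_B^{3/2}/12\ge\ell e_B$.

Suppose the irregular heavy intervals have $\sum e_B\ge\theta/4$. Then one of eight polynomial tests has $M\ge c\ell\theta$. Lemmas 1 and 2 give the exponent $c\min(\lambda\theta\ell,\theta\ell^{-3})=c\lambda\theta\ell$.

Otherwise, the regular intervals have $\sum e_B\ge\theta/4$. Each has $s_B\le\ell$, and hence $e_B\le\ell^5$ and $n|B|\ge1/\ell$. There are thus at least $\theta/(4\ell^5)$ of them. Take $\nu=n/\ell^4$, $\delta=\ell^{-33}$, and
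$$\Psi(A)=1\{\text{the null }p\text{-value of }H(A)\text{, given }|A|\text{, is at most }\delta\}-\delta .$$
For empty $A$, use an independent uniform $p$-value. By (S.3) and the choice of $\ell$, the indicator equals one whenever $H(A)>a/4$.

Let $B$ be regular. The functions $x^2$ and $(\sqrt x-1)^2$ are convex, so $\mathrm EH(A_B)\ge e_B\ge a/2$. Also $H(A)\le\sum_A(2w_i^2+1)$, so $\mathrm EH(A_B)^2\le C\ell^9$. The Paley–Zygmund inequality gives $P\{H(A_B)>a/4\}\ge c\ell^{-9}$.

With probability at least $c\ell^{-8}$, no cut falls in $B$, while a cut or an endpoint of $[0,1]$ lies within $1/n$ of each end of $B$. The cell $I\supseteq B$ then has $|I\setminus B|\le2/n$. Independently of $A_B$, we have $A_I=A_B$ with probability at least $e^{-2}$. Hence $f(I)\ge c\ell^{-9}$. Such a cell contains at most $2\ell+1$ regular intervals. Therefore
$$M\ge c\,\theta\ell^{-5}\cdot\ell^{-8}\cdot\ell^{-1}\cdot\ell^{-18}=c\theta\ell^{-32}.$$

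For this score, $g\le|f|+3\delta$ and $|f|\le1$. Moreover,
$$\mathrm E\sum_I(1+\nu|I|)\le3n,\qquad\mathrm E\sum_I\nu|I|\,1(\nu|I|>\ell)\le n(1+\ell)e^{-\ell}\le Cn\delta^2 .$$
It follows that $V\le C(n\delta^2+\ell M)$. Lemma 1 gives the exponent $c\min(\lambda\theta\ell^2,\theta\ell^{-33})\ge c\lambda\theta\ell$, as claimed.

**Few slices.** Let $a\ge C_1\log(e/\lambda)$, with $C_1$ large. Then $K\log(en/K)=K\log(ea/\lambda)$ is an arbitrarily small fraction of $\theta$. Using $n$ observations, reject when the scan statistic is at least $\theta/16$. There are at most $(en/K)^{2K}$ collections of runs, so (S.3) gives the exponent $\theta/256$.

For the power, use the runs determined by the intervals $B$. Denote their sizes by $N_B$, and their sample moments by $\hat\mu_B$ and $\hat r_B$. The square root of the statistic is at least $(\sum N_Bs_B)^{1/2}-\Delta$, where
$$\Delta^2=\sum_BN_B\{(\hat\mu_B-\mu_B)^2+(\hat r_B-r_B)^2\}.$$

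Split $W=W'+W''$, with $W'=W1(W^2\le\tau)$ and $\tau=4\log(en/K)$. Use primes for the corresponding root second moments. Then
$$|\hat r_B-r_B|\le|\hat r_B'-r_B'|+\hat r_B''+r_B'',\qquad\mathrm E\{N_B(\hat r'_B-r'_B)^2\}\le\frac{\mathrm E(W'^4\mid U\in B)}{r_B'^2}\le\tau,$$
where the last expectation vanishes if $r_B'=0$. Also,
$$\mathrm E\{N_B(\hat\mu_B-\mu_B)^2\}\le r_B^2P(N_B\ge1)\le\tau+n|B|r_B''^2 .$$
Thus $\mathrm E\Delta^2\le C(K\tau+n\mathrm EW''^2)\le CK\tau$. Hence $\Delta^2\le\theta/16$ with probability at least $0.9$.

Next, $\sum N_Bs_B$ is a sum of $n$ independent copies of $\zeta=\sum_Bs_B1(U\in B)$, and $\mathrm E\zeta\ge\lambda$. Since $s_B\le2r_B^2+1$, Jensen's inequality gives $\mathrm Ee^{\zeta/8}\le C$. Truncating $\zeta$ at $C\log(e/\lambda)$ therefore leaves a mean of at least $\lambda/2$. By Chebyshev's inequality,
$$P\Big(\sum N_Bs_B<\theta/4\Big)\le C\log(e/\lambda)/\theta\le0.1 .$$
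The power is thus at least $0.8$.

**Conclusion.** For $1\le a\le C_1\log(e/\lambda)$, we have $\ell\ge ce^{ca}$. The three ranges together give the exponent
$$c\min\{\theta,\;K\lambda(e^{ca}-1)^5\}.$$
If $n\ge CR(t)$ with $C$ large, Bernoulli's inequality shows that this is at least $2t\ge t+3$. $\square$

### S3. The lower bound in Theorem 2

Suppose that a test on $n$ observations has exponent $t\ge4$ and detects $\mathcal Q(K,\lambda)$. Let $U$ be uniform on $[0,1]$. Let $W=\varsigma|\xi|$, where the sign $\varsigma$ has conditional mean $f(U)$, with $|f|\le1$ and $\int f=0$. Then $W$ is standard normal.

First take $Y=U$, and $f=\pm\sqrt{\pi\lambda}$ on the two halves of $[0,1]$. Either half satisfies (2.1). The likelihood ratio against independence has null second moment $(1+\pi\lambda)^n$. The Cauchy–Schwarz inequality gives $1/4\le e^{-t}(1+\pi\lambda)^n$, so
$$n\lambda\ge ct. \tag{S.9}$$

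*A prior on links.* Divide $[0,1]$ into $N=\lfloor K/(\pi\lambda)\rfloor$ equal bins. Make each bin active independently, with probability $q=100K/N\le C\lambda<1$. On an active bin, let $f=1$ on the outer quarters and $f=-1$ on the middle half. Elsewhere let $f=0$.

The middle half of an active bin contributes at least $1/(\pi N)$ to (2.1). With probability at least $0.98$, there are at least $K$ active bins, and the link belongs to $\mathcal Q(K,\lambda)$.

*Reduction to ranks.* For positive integers $y_1<\cdots<y_n$ and a sign vector $\boldsymbol\varsigma$, let $\bar\varphi(\boldsymbol\varsigma,\boldsymbol y)$ be the rejection probability when the pairs $(\varsigma_i|\xi_i|,y_i)$ are presented in random order. Color each $\boldsymbol y$ by these $2^n$ numbers, rounded down to multiples of $0.01$. By Ramsey's theorem, there is an infinite set $\{x_1<x_2<\cdots\}$ all of whose $n$-subsets have the same color. Fix one such subset $\boldsymbol y^0$.

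Set $Y=x_{\lceil GU\rceil}$, where $G$ is a multiple of $4N$ so large that ties have probability below $0.01$. The middle halves remain intervals of $Y$. Let $\boldsymbol\varsigma$ list the signs in the order of $U$. Under the prior,
$$\mathrm E\bar\varphi(\boldsymbol\varsigma,\boldsymbol y^0)\ge0.49-0.01-0.01=0.47 .$$
Under uniform signs, this expectation is at most $e^{-t}$. Let $F$ be the density of $\boldsymbol\varsigma$ under the prior, relative to uniform signs. By the Cauchy–Schwarz inequality,
$$\log\mathrm E_0F^2\ge t-2\ge t/2. \tag{S.10}$$

*The second moment.* Condition on the bin counts and on which bins are active. Different bins then have independent signs. Within an active bin, $f$ is symmetric and has mean zero. Hence the ordered signs are uniform in every inactive bin, and in every active bin with at most two observations.

Let $\mathcal D$ be the collection of runs occupied by active bins with at least three observations. Then $F=\mathrm E_{\mathcal D}\prod_{D\in\mathcal D}F_D$, where $F_D$ is a density depending only on the signs in $D$. In particular, $F_D\le2^{|D|}$.

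Put $k=n/N$ and $q_j=qk^{j-1}/(j-1)!$. Any $h$ spacings between consecutive uniform order statistics have joint density at most $n^h$. The spacings within a run of $\mathcal D$ total at most $1/N$, and different runs occupy different active bins. So the probability that given distinct runs $D_1,\ldots,D_l$ all belong to $\mathcal D$ is at most $\prod_iq_{|D_i|}$. Expanding the product, we obtain, for all weights $z_D\ge0$,
$$\mathrm E\prod_{D\in\mathcal D}(1+z_D)\le\exp\Big(\sum_{|D|\ge3}q_{|D|}z_D\Big). \tag{S.11}$$

Let $\mathcal D'$ be an independent copy of $\mathcal D$. In $\mathrm E_0F^2$, integrate out the factors $F_D$, $D\in\mathcal D$, whose runs meet no run of $\mathcal D'$, and bound the others by $2^{|D|}$. This gives
$$\mathrm E_0F^2\le\mathrm E\prod_{D\in\mathcal D}\{1+2^{|D|}1(D\text{ meets }\mathcal D')\}.$$
Define
$$\eta=\sum_{j\ge3}je^jq_j\le q(e^{8k}-1)^2,$$
where the inequality uses $je^j\le8^{j-1}$ for $j\ge3$. A run of length $j'$ meets at most $jj'$ runs of length $j$. By (S.11),
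$$\mathrm E_0F^2\le\mathrm E\prod_{D'\in\mathcal D'}e^{\eta|D'|}.$$

If $\eta\le1$, then $e^{\eta j}-1\le\eta je^j$. A second use of (S.11) yields
$$\log\mathrm E_0F^2\le n\eta^2\le Nq^2(e^{8k}-1)^5\le CK\lambda(e^{8k}-1)^5 .$$
Since $k\le Cn\lambda/K$, comparison with (S.10) gives $n\lambda\ge cK\log[1+\{t/(K\lambda)\}^{1/5}]$.

If $\eta>1$, then $e^{8k}>q^{-1/2}$, so $n\lambda\ge cK\log(1/\lambda)$. We also have
$$K\log[1+\{t/(K\lambda)\}^{1/5}]\le K\log(1+1/\lambda)+t. \tag{S.12}$$
In both cases, (S.9) now gives $n\ge cR(t)$. $\square$

### S4. Proofs of Theorems 3 and 4

The map $T_{1/2}$ divides $\mu_B$ by two and $\sigma_B^2-1$ by four. It therefore reduces $|\sigma_B-1|$ by a factor of at most eight, and
$$T_{1/2}\mathcal Q(K,\lambda)\subseteq\mathcal Q(K,\lambda/64). \tag{S.13}$$
Changing $t$, $K$ or $\lambda$ by a constant factor changes $R(t)$ by at most a constant factor.

*Proof of Theorem 3.* By (S.13) and Theorem 1(ii),
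$$N_{\rm est}\{\mathcal Q(K,\lambda);p,d,\varepsilon\}\ge N_{\rm test}\{\mathcal Q(K,64\lambda);\,p/(2000\varepsilon)\}.$$
The exponent is at least four, so Theorem 2 gives the lower bound. The reduction uses only single-index regressions with standard normal predictors.

For the upper bound, take $t=C_1p_d/\varepsilon$. By Theorem 2 and (S.13), some test on $n=\lceil CR(t)\rceil\ge t$ observations has exponent $t$ and detects $T_{1/2}\mathcal Q(K,\lambda)$. Since $n/t\le CK/\lambda^2$, we have $p_*\le Cp_d$, with $C$ free of $C_1$. For large $C_1$, Theorem 1(i) gives $L\le\varepsilon$ with probability at least $0.9$. $\square$

*Proof of Theorem 4.* Put $n'=\lfloor n/\{2m(d)+1\}\rfloor$. Consider all triples in which $K$, $1/\lambda$ and $t$ are powers of two not exceeding $n^2$, with $\lambda\le\lambda_0$, $t\ge4$ and $CR(t)\le n'$. For each triple, take a test on $n'$ observations that has exponent $t$ and detects $T_{1/2}\mathcal Q(K,\lambda)$. There are $O(\log^3n)$ such tests.

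Run Algorithm 1 with $p_*=p+d\log n\le Cp$, pooling the candidates from all these tests. The union bound in Step 3 of Section S1 still gives (S.2). Steps 4 and 5 need only one suitable test. Hence $L\le Cp/t$ with probability at least $0.9$ for any listed triple whose class contains the links.

Given $(K,\lambda,\varepsilon)$, round $K$, $1/\lambda$ and $C_1p/\varepsilon$ up to powers of two. Since $R(t)\ge K^{4/5}/2$ for $t\ge1$, the condition $n\ge CR(p/\varepsilon)$ puts this triple on the list. This proves the first assertion. The second follows from (S.12). $\square$
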